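\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Sh}{\mathcal{S}}

\begin{document}

\begin{frontmatter}

\title{Noise limits of state estimation for a class of non-minimum-phase time-varying systems under multiharmonic disturbance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper studies state estimation for a class of stable nonlinear time-varying plants with a zero in the open right half-plane. The disturbance consists of $q$ unknown harmonics, and the output is measured with bounded noise. Such plants have no unknown input observer, so the unstable zero dynamics must be recovered from the disturbance model. The cost of doing so is found in three steps. First, it is proved that at time $\tau\ge q$ every observer amplifies small noise in the worst case by a factor of order at least $(q/\ln\tau)^{\gamma_*/2}$, provided that this number is large. The exponent $\gamma_*\in(0,1]$ is explicit, and it equals one if the frequencies are unrestricted. Next, plants linear in the state, with unknown periodic parameters and unrestricted frequencies, are considered. Their optimal noise gain for the unstable zero dynamics has exact order $\sqrt q$ at all times that are polynomial in $q$ and exceed a multiple of $q^2$. A gain independent of $q$ takes time $\exp\Theta(q)$. Finally, for linear plants with unknown constant parameters and a limited frequency band, the exponent $\gamma_*/2$ is shown to be exact after a polynomial transient.
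\end{abstract}

\begin{keyword}
unknown input observer \sep multiharmonic disturbance \sep non-minimum-phase plant \sep bounded noise \sep lower bound
\end{keyword}

\end{frontmatter}

\section{Introduction}

An observer replaces missing sensors by a model of the plant. When a disturbance acts on the plant, the designer can either decouple it from the estimation error or model it too. Without measurement noise both routes may lead to exact estimates. Their practical value depends on how strongly they amplify noise and how much data they need.

The first route leads to unknown input observers. They need no description of the disturbance. However, they require stable invariant zeros \cite{hautus}, and for a relative degree above one they also require output derivatives. The worst-case cost of differentiating a noisy signal is studied for arbitrary order in \cite{seeber}.

The second route describes the disturbance as a sum of harmonics and identifies them; see \cite{pyrkin} for time-varying plants and \cite{liweiss} for regulation under noise. Margun, Bui, Bobtsov and Efimov \cite{margun} join the two routes. For a class of nonlinear time-varying plants, they use an unknown input observer to build a regression, from which the parameters and $q$ harmonics are estimated in finite time. Their final theorem lists no hypothesis on the zeros, but their first stage needs all zeros to be stable (Remark 1 below). Since the disturbance has a finite-dimensional model, one may hope to remove this restriction at little cost. This paper determines the cost.

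Limitations caused by unstable zeros are classical for linear time-invariant controllers and filters, where they follow from the Poisson integral \cite{freudenberg,seron}. These results give explicit constants. However, they concern frequency responses, and they do not cover adaptive observers or finite records.

Finite records are treated by extrapolation bounds for sums of exponentials. These go back to Tur\'an and Hal\'asz \cite[Ch.~5]{montgomery}. For a record of length $\tau$, Zhang \cite{zhang} recently sharpened the bounds of \cite{chenprice} to the optimal scale $\tau/q^2$. Ostrovskii \cite{ostrovskii} found the optimal order of the $\ell_2$ norm of causal filters that reproduce $q$ harmonics. Under bounded noise, that estimate gives a gain $O(q)$, which does not decrease as the record grows. A factor $\sqrt q$ is known in Sch\"affer's problem on inverses of matrices \cite{schaffer,gmp,nikolski}, but there a bound on an infinite record is assumed.

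In this paper, a lower bound is proved for all observers of stable non-minimum-phase plants of the form considered in \cite{margun}, under the assumptions of Section 2. It shows that the noise gain cannot become independent of $q$ before a time exponential in $q$. Upper bounds are then proved for a regressor linear in the state and periodic parameters, which is the case simulated in \cite{margun}. With unrestricted frequencies, the bounds agree up to a constant at polynomial times beyond a multiple of $q^2$, and up to the square root of a logarithm of the gain afterwards. With a limited band and constant parameters, they have the same exponent.

Several tools are borrowed. Small power sums were obtained from random frequencies by Erd\H os and R\'enyi \cite{erdos}, and from Katz's character sums \cite{katz} by Andersson \cite{andersson}. Power sums were applied to Sch\"affer's problem in \cite{gmp}. Section 4.1 combines Hal\'asz's products of one-root polynomials with the dilated Blaschke factors of \cite{nikolski}, and with the passage to powers used in \cite{montgomery,alon}.

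Section 2 states the problem. Section 3 proves the lower bound, and Section 4 proves the upper bounds. Section 5 contains an example.

\section{Problem Statement}

We study the single input single output plant of \cite{margun}, with the known input set to zero as it is there:
\begin{equation}\label{plant}
\dot x=Ax+B[\alpha(y,t)x^T\theta(t)+f(t)],\qquad y=Cx .
\end{equation}
Here $x\in\mathbb R^n$, the initial state is unknown, and the known triple $(A,B,C)$ has relative degree $r$. The following assumptions hold throughout.
\begin{enumerate}
\item The disturbance is $f(t)=\sum_{l=1}^qR_l\sin(\omega_lt+\phi_l)$ with unknown real $R_l,\omega_l,\phi_l$ and $|\omega_l|\le\Omega$. The numbers $q\ge2$ and $\Omega\in(0,\infty]$ are known. The case $\Omega=\infty$ is that of \cite{margun}.
\item The parameters satisfy $\theta=H\xi$, $\dot\xi=\Gamma\xi$, where $\xi(0)$ lies in a known nonempty set $\Xi\subset\mathbb R^m$. The matrices $H,\Gamma$ are known, and $\Gamma$ is diagonalizable over $\mathbb C$ with spectrum on the imaginary axis.
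\item The known function $\alpha$ is continuous, and $|\alpha(y,t)-\alpha_0|\le\alpha_1|y|$ for $|y|\le1$, with constants $\alpha_0,\alpha_1$.
\item For each $\xi(0)\in\Xi$, the system $\dot x=\mathcal A(t)x$ with $\mathcal A=A+\alpha_0B\theta^T$ is uniformly exponentially stable.
\item The triple $(A,B,C)$ has an invariant zero with positive real part.
\end{enumerate}

In the normal form \cite{isidori}, the coordinates $Cx,\dots,CA^{r-1}x$ are completed by the state of a linear system driven by $y$ alone, whose poles are the zeros. Let $\eta=\Pi x$ be the part of this state that belongs to the zeros with positive real part. Then $\Pi B=0$, and for all $\theta$ and $f$
\begin{equation}\label{zd}
\dot\eta=Z\eta+Dy,\qquad -Z\ \text{is Hurwitz}.
\end{equation}
For each eigenvalue $z$ of $Z$ there are $x_z\in\mathbb C^n$ and $u_z\in\mathbb C$ with
\begin{equation}\label{zero}
Ax_z+Bu_z=zx_z,\qquad Cx_z=0,\qquad |\Pi\re x_z|=1 .
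\end{equation}

\textbf{Remark 1.} The unknown input observer of \cite{margun} has the error matrix $F=A-B(CA^{r-1}B)^{-1}CA^r-LC$. By \eqref{zero}, $CA^rx_z=-CA^{r-1}Bu_z$, so $Fx_z=zx_z$ for every $L$. Thus this observer cannot recover $\eta$, even from exact output derivatives.

The measured signal is $y+\varsigma$, where $|\varsigma(t)|\le\varepsilon$. An observer at time $\tau$ is any map $\hat\eta$ of the measured signal on $[0,\tau]$. It may depend on $q,\tau,\varepsilon$. The goal is to find the order of
$$
\mathcal E(q,\tau,\varepsilon)=\inf_{\hat\eta}\,\sup\,|\hat\eta(y+\varsigma)-\eta(\tau)|,
$$
where the supremum is over the noise and over all admissible solutions of \eqref{plant} on $[0,\tau]$. A lower bound on $\mathcal E$ also bounds the error of any estimate of $x$, up to the factor $\|\Pi\|$.

For $\re z>0$, introduce the probability measure and the weighted bandwidth
$$
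dP_z(\omega)=\frac{\re z\,d\omega}{\pi|z-\ii\omega|^2},\qquad \gamma(z)=P_z([-\Omega,\Omega]).
$$
With $\Lambda=\{0\}\cup\operatorname{spec}\Gamma$, put
\begin{equation}\label{gamma}
\gamma_*=\max_{z\in\operatorname{spec}Z}\ \min_{\lambda\in\Lambda}\gamma(z+\lambda)\in(0,1].
\end{equation}
If $\Omega=\infty$, then $\gamma_*=1$. Below, $c$ and $K$ denote positive constants that may change from line to line. They may depend on the plant and on $\Omega$, but never on $q,\tau,\varepsilon$.

\section{Lower bound for arbitrary observers}

An unstable zero allows a growing input to move the state without affecting the output. We first imitate such an input by $q$ harmonics on a very long interval, and then apply the imitation to the plant.

\subsection{Approximation of a growing exponential}

Fix $z$ with $\re z>0$. For $T\ge q\ge2$, define
$$
d_z(q,T)=\inf_{c_l\in\mathbb C,\ |\omega_l|\le\Omega}\ \sup_{-T\le s\le0}\Big|e^{zs}-\sum_{l=1}^qc_le^{\ii\omega_ls}\Big|\le1 .
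$$
We bound this quantity in three ways.

\emph{Random frequencies.} Put $M=\sqrt{q/\ln T}$ and $\gamma=\gamma(z)$. We show that
\begin{equation}\label{a1}
d_z(q,T)\le KM^{-\gamma}.
\end{equation}
We may assume $M\ge1$. If $\Omega=\infty$, set $S\equiv1$ and $\Omega'=q$. Otherwise set $\Omega'=\Omega$ and
$$
U(\lambda)=\frac1\pi\int_{-\Omega}^{\Omega}\frac{d\omega}{\lambda-\ii\omega},\qquad S(\lambda)=M^{U(\lambda)-U(z)}.
$$
Since $\re U(\lambda)=\gamma(\lambda)$, the function $S$ is bounded and analytic in the right half-plane, and $S(z)=1$. Its boundary modulus is $M^{1-\gamma}$ for $|\omega|<\Omega$ and $M^{-\gamma}$ for $|\omega|>\Omega$. For $s\le0$, the Poisson formula for the bounded analytic function $S(\lambda)e^{\lambda s}$ gives
$$
e^{zs}=\int S(\ii\omega)e^{\ii\omega s}\,dP_z(\omega).
$$
In both cases, the set $|\omega|\ge\Omega'$ contributes at most $KM^{-\gamma}$.

Draw $\omega_1,\dots,\omega_q$ independently from $P_z$. Let $X_l(s)=S(\ii\omega_l)e^{\ii\omega_ls}$ if $|\omega_l|<\Omega'$, and $X_l=0$ otherwise. Then $|X_l|\le M^{1-\gamma}$ and $|X_l'|\le\Omega'M^{1-\gamma}$. Hoeffding's inequality for the real and imaginary parts gives, for each $s$,
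$$
\Pr\Big\{\Big|\frac1q\sum_lX_l(s)-\mathbb EX_1(s)\Big|>K'M^{-\gamma}\Big\}\le4T^{-K'^2/4}.
$$
A grid of step $1/(\Omega'M)$ in $[-T,0]$ has at most $KT^3$ points. For a large constant $K'$, some realization therefore has deviation at most $K'M^{-\gamma}$ on the whole grid. Between grid points the deviation grows by at most $2M^{-\gamma}$. This proves \eqref{a1}.

\emph{Algebraic frequencies.} Let $\Omega=\infty$. We show that
\begin{equation}\label{a2}
d_z(q,T)\le K\frac{\ln T}{\sqrt q\,\ln q}.
\end{equation}
We may assume that $q$ is large. Katz's theorem \cite{katz} states the following. If $p$ is prime, $k\ge2$, $\mathbb F_{p^k}=\mathbb F_p(\beta)$, and $\chi$ is a nontrivial multiplicative character of $\mathbb F_{p^k}$, then $|\sum_{a\in\mathbb F_p}\chi(\beta+a)|\le(k-1)\sqrt p$. Take a generator $\chi$ of the character group and write $\chi(\beta+a)=e^{\ii\varphi_a}$. The numbers $\sigma_j=p^{-1}\sum_ae^{\ii j\varphi_a}$ satisfy $\sigma_0=1$, $|\sigma_j|\le1$, and
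$$
|\sigma_j|\le k/\sqrt p\qquad\text{for }0<|j|<p^k-1 .
$$

Let $W$ be a Schwartz function equal to $e^{zs}$ for $s\le0$. A smooth partition of unity in frequency gives $W=\sum_{b\in\mathbb Z}W_b$, where $\widehat W_b$ is supported in $[b-1,b+1]$ and
$$
|W_b(s)|\le K(1+|b|)^{-4}(1+|s|)^{-2}.
$$
The terms with $1+|b|>q^{1/4}$ sum to $O(q^{-3/4})$, and we discard them. For each remaining $b$, Bertrand's postulate provides a prime $p_b$ with
$$
\frac{q}{6(1+|b|)^2}\le p_b\le\frac{q}{3(1+|b|)^2}.
$$
Then $\sum_bp_b\le q$ and $p_b\ge\sqrt q/6$. Let $k\ge2$ be the least integer with $p_b^k>2T+1$, so that $k\le K\ln T/\ln q$. With the corresponding $\sigma_j$, Poisson summation gives
$$
\sum_{j\in\mathbb Z}\sigma_jW_b(s-j)=\frac1{p_b}\sum_a\sum_{l\in\mathbb Z}\widehat W_b(\varphi_a+2\pi l)e^{\ii(\varphi_a+2\pi l)s}.
$$
For each $a$ at most one $l$ contributes, so this is a sum of at most $p_b$ exponentials. Separating $j=0$, $0<|j|\le2T$ and $|j|>2T$, we see that on $[-T,0]$ it differs from $W_b$ by at most $K(1+|b|)^{-4}(k/\sqrt{p_b}+1/T)$. Summation over $b$ proves \eqref{a2}.

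\emph{Clustered frequencies.} Let $\Omega=\infty$. We use the random walk argument from \cite{sachdeva}. Put $s=T(\cos\varphi-1)/2$ and $b=T\re z/2$. Let $X$ be the difference of two independent Poisson variables with mean $b/2$. Then
$$
e^{s\re z}=e^{b(\cos\varphi-1)}=\mathbb E\cos X\varphi,
$$
and $\cos X\varphi$ is a polynomial of degree $|X|$ in $s$. For $|t|\le1$ we have $\mathbb Ee^{tX}\le e^{bt^2}$. The choice $t=q/(2b+q)$ gives $\Pr\{|X|\ge q\}\le2e^{-cq^2/T}$. Hence a polynomial of degree below $q$ approximates $e^{s\re z}$ with this error. In this polynomial, replace $s$ by $(e^{\ii\omega s}-1)/(\ii\omega)$, multiply by $e^{\ii s\operatorname{Im}z}$, and let $\omega\to0$. We obtain
\begin{equation}\label{a3}
d_z(q,T)\le2e^{-cq^2/T}.
\end{equation}

These calculations prove the following statement.

\textbf{Proposition 1.} Let $\re z>0$ and $T\ge q\ge2$. Then \eqref{a1} holds. If $\Omega=\infty$, then \eqref{a2} and \eqref{a3} also hold. The constants depend only on $z$ and $\Omega$.

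\subsection{Two indistinguishable trajectories}

Let $T=\max\{\tau,q\}$. Let $g$ be one of the numbers
\begin{equation}\label{g}
\Big(\frac q{\ln T}\Big)^{\gamma_*/2},\qquad \frac{\sqrt q\,\ln q}{\ln T},\qquad e^{c_0q^2/T},
\end{equation}
where $c_0>0$ is a small constant and the last two choices are allowed only for $\Omega=\infty$. Suppose that $g$ exceeds a large constant. This forces $q$ to be large.

Fix any $\xi(0)\in\Xi$ and a zero $z$ that attains the maximum in \eqref{gamma}. Define
$$
x^0(t)=\re\big[x_ze^{z(t-\tau)}\big],\qquad f^0(t)=\re\big[(u_z-\alpha_0x_z^T\theta(t))e^{z(t-\tau)}\big].
$$
By \eqref{zero}, $\dot x^0=\mathcal Ax^0+Bf^0$, $Cx^0\equiv0$ and $|\Pi x^0(\tau)|=1$. By Assumption 2,
$$
f^0(\tau+s)=\re\sum_{\lambda\in\Lambda}c_\lambda e^{(z+\lambda)s},\qquad |c_\lambda|\le K .
$$
Apply Proposition 1 to each exponential, with $\lfloor q/(m+1)\rfloor$ terms. This gives a disturbance $\bar f$ that satisfies Assumption 1 and $|\bar f-f^0|\le K/g$ on $[0,\tau]$.

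For real $a\ne0$, take a solution of \eqref{plant} with $f=a\bar f$ and $x(0)=ax^0(0)$. The deviation $\tilde x=x-ax^0$ satisfies $\tilde x(0)=0$, $y=C\tilde x$ and
$$
\dot{\tilde x}=\mathcal A\tilde x+B\big[a(\bar f-f^0)+(\alpha(C\tilde x,t)-\alpha_0)\theta^T(ax^0+\tilde x)\big].
$$
Let $Y(t)=\max_{[0,t]}|\tilde x|$. As long as $t\le\tau$ and $|y|\le1$, Assumptions 3 and 4 give
$$
Y\le K_1\big(|a|/g+|a|Y+Y^2\big).
$$
If $|a|$ is at most a small constant $a_0$, this inequality fails at $Y=2K_1|a|/g$. By continuity, $Y$ stays below that value, and the solution extends to $[0,\tau]$.

Choose $|a|=\min\{a_0,\ g\varepsilon/(2K_1\|C\|)\}$ and take both signs of $a$. Both trajectories have $|y|\le\varepsilon$. With the noise $\varsigma=-y$, both produce the zero measurement. Their values of $\eta(\tau)$ differ by at least
$$
2|a|-4K_1\|\Pi\|\,|a|/g\ge|a| .
$$
Any observer therefore has error at least $|a|/2$ on one of them. We have proved the first main result.

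\textbf{Theorem 1.} Under Assumptions 1--5 there are $c_0,c,K>0$ with the following property. Let $g$ be the first number in \eqref{g}, or any of the three if $\Omega=\infty$. If $g\ge K$, then for every $\varepsilon>0$
$$
\mathcal E(q,\tau,\varepsilon)\ge c\min\{1,\ g\varepsilon\}.
$$

\textbf{Remark 2.} The two trajectories have the same parameters and the same frequencies, so the bound survives if these are revealed to the observer. Their states and disturbances are bounded on $[0,\tau]$ independently of $q$ and $\tau$. For any fixed small $\varepsilon$ and all large $q$, the worst-case error stays above a constant until time $\exp(c\,\varepsilon^{2/\gamma_*}q)$.

\section{Attainable accuracy}

In this section $\alpha\equiv\alpha_0$ and $e^{\Gamma h}=I$ for some $h>0$. The observer selects any admissible trajectory $\hat x$ whose output is within $\varepsilon$ of the measurement on $[0,\tau]$, and returns $\Pi\hat x(\tau)$. The true trajectory is one such candidate. The selected one may have different parameters and frequencies.

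Sample the error backwards in time: $v_j=\Pi(x-\hat x)(\tau-jh)$. The two outputs differ by at most $2\varepsilon$, and \eqref{zd} is stable in reverse time. Hence
\begin{equation}\label{back}
|v_j-E^jv_0|\le K\varepsilon\quad\text{for }0\le j\le\tau/h,\qquad E=e^{-Zh}.
\end{equation}

Say that a vector sequence has \emph{order $N$} if $v_j=V\Phi^{-j}\vartheta$ for some matrix $V$, vector $\vartheta$, and invertible $N\times N$ matrix $\Phi$ with spectrum in the closed unit disc. The sampled error has order
$$
N=2n+4q .
$$
Indeed, the two plants and their disturbance generators form an $h$-periodic linear system of this dimension. Its monodromy matrix is block triangular. The diagonal blocks are rotations and the two plant monodromy matrices, which are Schur stable by Assumption 4.

\subsection{An extrapolation inequality}

Let $v$ be any sequence of order $N\ge2$, and let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $\Phi$. Put $a=e^{-1/N}$. Consider a Blaschke factor and its Fej\'er mean:
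$$
\beta(\zeta)=\frac{a-\zeta}{1-a\zeta},\qquad
\tilde\beta(\zeta)=a-(1-a^2)\sum_{j=1}^{12N}\Big(1-\frac j{12N}\Big)a^{j-1}\zeta^j .
$$
The Fej\'er kernel is nonnegative, so $|\tilde\beta|\le1$ in the unit disc. For $0\le\zeta\le1$,
$$
\tilde\beta(\zeta)-\beta(\zeta)\le\frac{1-a^2}{12N}\sum_{j\ge1}ja^{j-1}=\frac{\coth(1/(2N))}{12N}\le\frac14 .
$$
Also $\beta(\sqrt a)=-\sqrt a/(1+\sqrt a+a)<-0.3$ and $\tilde\beta(0)=a$. Therefore $\tilde\beta$ has a zero $\zeta_0\in(0,\sqrt a)$. Define
$$
p(\zeta)=\sum_jp_j\zeta^j=\prod_{l=1}^N\frac{\tilde\beta(\zeta_0\lambda_l\zeta)}a .
$$
This polynomial has degree at most $12N^2$, and $p_0=1$. It vanishes at the points $1/\lambda_l$ with their multiplicities, so $p(\Phi^{-1})=0$ and $\sum_jp_jv_j=0$. On the circle $|\zeta|=a^{-1/2}$ we have $|p|\le a^{-N}=e$. By Parseval's identity, $\sum_j|p_j|^2a^{-j}\le e^2$. The Cauchy--Schwarz inequality now gives
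\begin{equation}\label{weighted}
|v_0|^2\le e^2\sum_{j=1}^{12N^2}e^{-j/N}|v_j|^2 .
\end{equation}
The sum has $12N^2$ terms, but its weights add up to at most $N$. This is the source of the gain $\sqrt q$.

Longer records are exploited by taking powers. The sequence $v_j^{\otimes k}$ is generated by the restriction of $\Phi^{\otimes k}$ to symmetric tensors. It therefore has order
$$
N_k=\binom{N+k-1}k\le\big(e(1+N/k)\big)^k .
$$
Since $|v_j^{\otimes k}|=|v_j|^k$, inequality \eqref{weighted} yields
$$
|v_0|\le e\Big(\sum_{j=1}^{12N_k^2}e^{-j/N_k}|v_j|^{2k}\Big)^{1/(2k)}.
$$
Let $J\ge12N^2$, and suppose that
\begin{equation}\label{hyp}
|v_j|\le8^{-j}|v_0|+\nu\qquad\text{for }1\le j\le J .
\end{equation}
If $12N_k^2\le J$, Minkowski's inequality gives $|v_0|\le e(|v_0|/7+\nu N_k^{1/(2k)})$. Consequently,
\begin{equation}\label{kbound}
|v_0|\le2e^{3/2}\nu\sqrt{1+N/k}.
\end{equation}

It remains to choose $k$. Put $\ell=\frac12\ln(J/12)\ge\frac16\ln J$ and $b=N/\ell$. If $\ell<4\ln(2+b)$, take $k=1$, which is admissible. Otherwise take $k=\lfloor\ell/(4\ln(2+b))\rfloor$. In both cases $N/k\le8b\ln(2+b)$. The second choice is admissible because $e(1+8b\ln(2+b))\le(2+b)^4$ for $b\ge0$, which gives $\ln N_k\le\ell$. Write
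$$
\mu(\kappa)=\sqrt{1+\kappa\ln(2+\kappa)}.
$$
Substituting this $k$ in \eqref{kbound} proves the next statement.

\textbf{Proposition 2.} If a sequence of order $N\ge2$ satisfies \eqref{hyp} with $J\ge12N^2$, then $|v_0|\le K\nu\,\mu(N/\ln J)$, where $K$ is an absolute constant.

\subsection{Periodic parameters}

Replace $h$ by a fixed multiple for which $\|E\|\le1/8$. Then \eqref{back} implies \eqref{hyp} with $\nu=K\varepsilon$ and $J=\tau/h$. Proposition 2 gives the following result.

\textbf{Theorem 2.} Let Assumptions 1--5 hold, let $\alpha$ be constant, and let $e^{\Gamma t}$ be periodic. Then for $\tau\ge Kq^2$
$$
\mathcal E(q,\tau,\varepsilon)\le K\varepsilon\sqrt{1+\frac q{\ln\tau}\ln\Big(2+\frac q{\ln\tau}\Big)} .
$$
In particular, $\mathcal E\le K\varepsilon\sqrt q$.

\textbf{Remark 3.} No excitation condition is used, and no bound is needed on the amplitudes, the initial state or the separation of frequencies. For $\varepsilon=0$ the observer recovers $\eta(\tau)$ exactly, whether or not $\theta$ and $f$ are identifiable.

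\subsection{Constant parameters and a limited band}

Now let $\Gamma=0$ and $\Omega<\infty$, so that any $h>0$ may be used. We attenuate the disturbance band by a filter before applying Proposition 2. Fix $\delta\in(0,1)$; constants may now depend on $\delta$. Treating each generalized eigenspace of $Z$ separately, we may assume that $Z$ has a single complex eigenvalue $z$.

For a function $G=\sum_iG_i\zeta^i$ on the unit circle, write $\|G\|_1=\sum_i|G_i|$ and $(G(\Sh)v)_j=\sum_iG_iv_{j+i}$. Recall that $\|G\|_1\le K\|G\|_{C^1}$.

\emph{The filter.} Let $I=\{e^{\ii\varphi}:|\varphi|\le\Omega h\}$. The harmonic measure of $I$ at the point $e^{-zh}$ of the unit disc equals $P_z([-\Omega,\Omega]+2\pi h^{-1}\mathbb Z)$, which tends to $\gamma(z)$ as $h\to0$. Fix $h$ and an open arc $I'\supset I$ of harmonic measure $\gamma'<\min\{1,\gamma(z)+\delta\}$.

The outer function with modulus $e^{\gamma'-1}$ on $I'$ and $e^{\gamma'}$ off $I'$ has modulus one at $e^{-zh}$. Dilate it slightly, truncate its Taylor series and normalize. With $\bar\gamma=\gamma(z)+2\delta$, this gives a polynomial $Q_0$ such that $Q_0(e^{-zh})=1$ and
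$$
|Q_0|\le e^{\bar\gamma}\ \text{on the circle},\qquad |Q_0|\le e^{\bar\gamma-1}\ \text{on a neighbourhood of }I .
$$
Let $\chi$ be a cutoff of Gevrey order $3/2$ that is supported in this neighbourhood and equals one on $I$. Its Fourier coefficients satisfy $|\chi_i|\le Ke^{-\sqrt{|i|}}$. Put $Q=Q_0^d$, where the integer $d\in[1,N]$ is chosen below. Then
\begin{equation}\label{Q}
\|Q\|_1\le Kde^{\bar\gamma d},\qquad \|\chi Q\|_1\le Kde^{(\bar\gamma-1)d},\qquad \|Q(E)^{-1}\|\le Kd^n .
\end{equation}
The last bound holds because $Q_0(E)$ is unipotent.

\emph{Removal of transients.} Let $\psi(\zeta)=\prod(1-\lambda\zeta)$, where $\lambda$ runs over the $2n$ eigenvalues of the two plant monodromy matrices. Since $|\lambda|<1$, both $\|\psi\|_1$ and $\|\psi(E)^{-1}\|$ are at most $K$. Each trajectory is a multiharmonic steady state plus a transient, and $\psi(\Sh)$ annihilates both transients. Thus $\bar v=\psi(\Sh)v$ is a sum of at most $N$ terms $c_le^{\ii\varphi_lj}$ with $e^{\ii\varphi_l}\in I$. Extend it to all $j\in\mathbb Z$ by this formula, and put
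$$
\rho_j=\bar v_{j+1}-E\bar v_j,\qquad w=Q(\Sh)\bar v .
$$
Let $s=K_0N^3$, where $K_0$ is a large integer constant, and let $J=\lfloor\tau/h\rfloor-2n-1$. Assume $\tau\ge Kq^6$, with $K$ so large that
$$
J/2\ge s+\deg Q,\qquad J/(4s)\ge\max\{12N^2,\sqrt\tau\}.
$$
By \eqref{back}, $|\rho_j|\le K\varepsilon$ on the window $0\le j\le J$, and
\begin{equation}\label{w0}
|w_0-Q(E)\psi(E)v_0|\le K\|Q\|_1\varepsilon .
\end{equation}

\emph{Attenuation inside the window.} We need a rough bound on $\rho$ outside the window. The series $\sum_{j\ge0}\rho_j\zeta^j$ is a polynomial of degree below $N$ divided by $\prod_{l=1}^N(1-e^{\ii\varphi_l}\zeta)$. The coefficients of that polynomial are at most $2^N\max_{0\le i<N}|\rho_i|$. The $j$-th coefficient of the reciprocal of the product is at most $(j+1)^N$. Hence
$$
|\rho_j|\le(4(j+1))^N\max_{0\le i<N}|\rho_i|\qquad\text{for }j\ge0 .
$$
The same estimate applies after a shift or a reversal of time. So $|\rho_j|\le K\varepsilon(4(i+N))^N$ at distance $i$ from the window.

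Write $\rho=\rho^{\rm in}+\rho^{\rm out}$, where $\rho^{\rm in}$ is the restriction to the window. For $s\le j\le J-s$ and large $K_0$,
$$
|(\chi(\Sh)\rho^{\rm out})_j|\le K\varepsilon\sum_{|i|\ge s}e^{-\sqrt{|i|}}\big(4(|i|+N)\big)^N\le K\varepsilon e^{-N}.
$$
Since $\chi=1$ on $I$, we have
$$
w_{j+1}-Ew_j=(Q(\Sh)\rho)_j=\big((\chi Q)(\Sh)\rho^{\rm in}\big)_j+\big(Q(\Sh)\chi(\Sh)\rho^{\rm out}\big)_j .
$$
By \eqref{Q} and $d\le N$, this has norm at most $Kde^{(\bar\gamma-1)d}\varepsilon$ for $s\le j\le J/2$. For $0\le j<s$ its norm is at most $K\|Q\|_1\varepsilon\le Kde^{\bar\gamma d}\varepsilon$. For large $K_0$ we also have $\sum_{i\ge s}\|E^i\|\le e^{-N}\le1/8$. Solving the recursion for $w$, we get
$$
|w_j-E^jw_0|\le Kde^{(\bar\gamma-1)d}\varepsilon\qquad\text{for }2s\le j\le J/2 .
$$

\emph{The estimate.} The subsequence $(w_{2sj})_j$ has order $N$. It satisfies \eqref{hyp} with length $J/(4s)\ge\sqrt\tau$ and $\nu=Kde^{(\bar\gamma-1)d}\varepsilon$. Put $\mu=\mu(q/\ln\tau)$ and $d=1+\lfloor\ln\mu\rfloor$, which is at most $N$. Proposition 2 gives
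$$
|w_0|\le K\mu\,de^{(\bar\gamma-1)d}\varepsilon\le Kde^{\bar\gamma d}\varepsilon .
$$
By \eqref{Q} and \eqref{w0},
$$
|v_0|\le Kd^{n+1}e^{\bar\gamma d}\varepsilon\le K\mu^{\gamma(z)+3\delta}\varepsilon .
$$
Here $\gamma(z)\le\gamma_*$ because $\Lambda=\{0\}$, and $\mu(\kappa)\le K(1+\kappa)^{1/2+\delta}$. After renaming $\delta$, we obtain the following result.

\textbf{Theorem 3.} Let Assumptions 1--5 hold with constant $\alpha$, $\Gamma=0$ and $\Omega<\infty$. For each $\delta>0$ there is $K$ such that, for $\tau\ge Kq^6$,
$$
\mathcal E(q,\tau,\varepsilon)\le K\varepsilon\Big(1+\frac q{\ln\tau}\Big)^{\gamma_*/2+\delta}.
$$

\subsection{The optimal noise gain}

For constant $\alpha$, the problem is invariant under a common scaling of $x$, $f$ and $\varsigma$. Thus $\mathcal E=\varepsilon\,\mathcal G(q,\tau)$, where $\mathcal G$ is the optimal noise gain. Letting $\varepsilon\to0$ in Theorem 1 gives $\mathcal G\ge cg$ whenever $g\ge K$. Comparison with Theorems 2 and 3 yields the final statement.

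\textbf{Theorem 4.} Let Assumptions 1--5 hold with constant $\alpha$. Suppose that either (i) $e^{\Gamma t}$ is periodic and $\Omega=\infty$, or (ii) $\Gamma=0$ and $\Omega<\infty$.
\begin{enumerate}
\item[(a)] In case (i), for each fixed $b>2$ and all large $q$, we have $\mathcal G=\Theta(\sqrt q)$ uniformly over $Kq^2\le\tau\le q^b$.
\item[(b)] In both cases, $\mathcal G=(q/\ln\tau)^{\gamma_*/2+o(1)}$ as $q/\ln\tau\to\infty$ with $\tau\ge q^7$.
\item[(c)] In both cases, for each sufficiently large fixed $g_0$,
$$
\inf\{\tau:\mathcal G(q,\tau)\le g_0\}=\exp\Theta(q)\qquad\text{as }q\to\infty .
$$
\end{enumerate}

Part (a) uses the second number in \eqref{g}, and parts (b) and (c) use the first. For the upper bound in (c), take $\tau=e^q$.

\textbf{Remark 4.} The time $Kq^2$ in part (a) is optimal up to a logarithm. By the third number in \eqref{g}, any gain polynomial in $q$ requires $\tau\ge cq^2/\ln q$.

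\section{Example}

Take the matrices $A$ and $B$ from the simulation in \cite{margun}, with $\alpha\equiv1$, and compare two sensors:
$$
\dot x_1=x_2,\qquad \dot x_2=-x_1-2x_2+x^T\theta+f,\qquad y=2x_1\pm x_2 .
$$
Both pairs $(A,C)$ are observable. For $\theta=0$, the two frequency responses have the same magnitude.

With the plus sign, $\dot x_1=-2x_1+y$. A copy of this equation, driven by the measurement, estimates $x_1$ with asymptotic error at most $\varepsilon/2$. This holds for every $q$ and every $\theta$.

With the minus sign, $\eta=x_1$ satisfies $\dot\eta=2\eta-y$. Since $x_2=2\eta-y$, the orders in Theorem 4 apply to the whole state. Assumption 4 holds for all sufficiently small periodic $\theta$, and for all constant $\theta$ with $\theta_1<1$ and $\theta_2<2$. For such periodic parameters and unrestricted frequencies, the optimal gain at time $\tau=q^7$ is $\Theta(\sqrt q)$. For such constant parameters and frequencies up to $\Omega$, it is
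$$
q^{\frac1\pi\arctan(\Omega/2)+o(1)},
$$
which is $q^{1/4+o(1)}$ for $\Omega=2$. Waiting until $\tau=q^{100}$ changes neither formula.

\section{Conclusion}

The paper showed that the minimum-phase restriction in the observer of \cite{margun} cannot be removed, by any observer, without a loss that grows with the number of harmonics. For stable linear plants with periodic parameters and unrestricted frequencies, the loss is a noise gain of order $\sqrt q$ at polynomial times, and removing it takes exponential time. For constant parameters and a limited band, the exponent is set by the angle under which the band is seen from the unstable zeros.

Some questions remain open. Between polynomial and exponential times, the bounds for unrestricted frequencies differ by a factor of order at most $\sqrt{\ln(2+q/\ln\tau)}$. For nonlinear regressors and for nonperiodic parameters, only the lower bound is proved. The exact exponent for periodic parameters with a limited band is not determined. Finally, the observer of Section 4 fits the whole record, and a recursive realization of its accuracy is left for future work.

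\begin{thebibliography}{99}

\bibitem{hautus} M.~L.~J. Hautus, Strong detectability and observers, Linear Algebra and its Applications 50 (1983) 353--368.

\bibitem{seeber} R.~Seeber, H.~Haimovich, Deterministically optimal robust exact differentiators of arbitrary order, arXiv:2609.15564 (2026).

\bibitem{pyrkin} A.~Pyrkin, A.~Bobtsov, R.~Ortega, A.~Isidori, An adaptive observer for uncertain linear time-varying systems with unknown additive perturbations, Automatica 147 (2023) 110677.

\bibitem{liweiss} B.~Li, G.~Weiss, Adaptive output regulation of linear systems with unknown harmonic exosystems and additive noise, arXiv:2611.12768 (2026).

\bibitem{margun} A.~A. Margun, V.~H. Bui, A.~A. Bobtsov, D.~V. Efimov, State estimation for a class of nonlinear time-varying uncertain system under multiharmonic disturbance, arXiv:2407.18987 (2024).

\bibitem{freudenberg} J.~S. Freudenberg, D.~P. Looze, Right half plane poles and zeros and design tradeoffs in feedback systems, IEEE Transactions on Automatic Control 30~(6) (1985) 555--565.

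\bibitem{seron} M.~M. Seron, J.~H. Braslavsky, G.~C. Goodwin, Fundamental Limitations in Filtering and Control, Springer, 1997.

\bibitem{montgomery} H.~L. Montgomery, Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis, American Mathematical Society, 1994.

\bibitem{zhang} R.~Zhang, Optimal extrapolation bounds for sparse Fourier sums, arXiv:2607.10501 (2026).

\bibitem{chenprice} X.~Chen, E.~Price, Estimating the frequency of a clustered signal, arXiv:1904.13043 (2019).

\bibitem{ostrovskii} D.~M. Ostrovskii, Near-optimal and tractable estimation under shift-invariance, arXiv:2411.03383 (2024, revised 2026).

\bibitem{schaffer} J.~J. Sch\"affer, Norms and determinants of linear mappings, Mathematische Zeitschrift 118 (1970) 331--339.

\bibitem{gmp} E.~Gluskin, M.~Meyer, A.~Pajor, Zeros of analytic functions and norms of inverse matrices, Israel Journal of Mathematics 87 (1994) 225--242.

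\bibitem{nikolski} N.~Nikolski, Condition numbers of large matrices, and analytic capacities, St. Petersburg Mathematical Journal 17 (2006) 641--682.

\bibitem{erdos} P.~Erd\H os, A.~R\'enyi, A probabilistic approach to problems of Diophantine approximation, Illinois Journal of Mathematics 1 (1957) 303--315.

\bibitem{katz} N.~M. Katz, An estimate for character sums, Journal of the American Mathematical Society 2 (1989) 197--200.

\bibitem{andersson} J.~Andersson, On some power sum problems of Montgomery and Tur\'an, International Mathematics Research Notices (2008).

\bibitem{alon} N.~Alon, Perturbed identity matrices have high rank: proof and applications, Combinatorics, Probability and Computing 18 (2009) 3--15.

\bibitem{isidori} A.~Isidori, Nonlinear Control Systems, 3rd ed., Springer, 1995.

\bibitem{sachdeva} S.~Sachdeva, N.~K. Vishnoi, Faster algorithms via approximation theory, Foundations and Trends in Theoretical Computer Science 9~(2) (2014) 125--210.

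\end{thebibliography}

\end{document}
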